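# The Optimal Order of Frozen-Jacobian Smoothing Newton Methods for Weighted Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Tang, Zhou and Zhang obtained local cubic convergence for the weighted complementarity problem over symmetric cones by adding a second step to each smoothing Newton iteration. That step reuses the coefficient matrix only when a Lipschitz test is passed. We determine what can be achieved when the matrix is always reused. We consider all methods for their reformulation that eventually take $m$ full steps per Jacobian, with arbitrary positive smoothing parameters not exceeding the one at which the Jacobian was formed. Under their monotonicity, smoothness and nonsingularity assumptions, the best order that such a method can guarantee is exactly $\max\{2,1+m/3\}$, in contrast with the order $m+1$ for smooth equations. Thus three solves per factorization guarantee no more than one does, and six are necessary and sufficient to guarantee cubic convergence. An explicit parameter rule attains the optimal order without strict complementarity. For each larger order, we construct one nonlinear monotone problem over second-order cones on which no starting point and no admissible parameters achieve it.

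**Keywords** Weighted complementarity problem · Smoothing Newton method · Frozen Jacobian · Order of convergence · Lower bound

## 1 Introduction

The weighted complementarity problem (wCP) was proposed by Potra [9] as a model for equilibrium problems. Let $(\mathbf V,\langle\cdot,\cdot\rangle,\circ)$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $\mathbf K$ [5]. For a weight $w\in\mathbf K$ and a continuously differentiable map $F:\mathbf V\times\mathbf V\times\mathbf R^n\to\mathbf V\times\mathbf R^n$, the problem is
$$x\in\mathbf K,\quad s\in\mathbf K,\quad F(x,s,y)=0,\quad x\circ s=w.\tag{1}$$

Smoothing Newton methods in the framework of Qi, Sun and Zhou [10] rewrite (1) as an equation $\mathrm H(z)=0$ whose unknowns include a smoothing parameter $\mu$; see [14]. They converge quadratically at regular solutions, even when $\mathrm H$ is not differentiable there. Tang, Zhou and Zhang [15] raised the order to three with their accelerated smoothing Newton method (ASNM). After a Newton step, ASNM solves a second linear system. It keeps the old matrix if a Lipschitz test on the gradient of the smoothing function is passed, and updates the matrix otherwise.

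For smooth equations no such update is needed, since $m$ steps with one Jacobian give order $m+1$ [8, 11]. Reusing a factorization also gives superquadratic interior-point methods for linear complementarity problems with a strictly complementary solution [6, 16]. Without strict complementarity, first-order interior-point methods meet the obstruction of Monteiro and Wright [7], although higher derivatives of the path restore high order for linear problems [13]. For semismooth problems, Alphonse, Dvurechensky and Sirotenko [1] recently proved superlinear convergence with reused Hessians under conditions of Dennis–Moré type. These results do not tell how much one factorization can achieve in a smoothing Newton method. The smoothing parameters are a natural resource to exploit, because the cubic rate of ASNM already depends on their choice.

In this paper we optimize over all such choices. The methods considered take $m$ full steps with one Jacobian and never raise $\mu$ above its value at the start of the iteration. Under the assumptions of [15, Theorem 4], we prove that the best guaranteed order is
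$$p_m=\max\{2,\ 1+m/3\}.$$
Theorem 1 attains this order. Theorem 2 gives, for every $q>p_m$, a fixed finite-dimensional problem on which the error after $k$ iterations is at least $\exp(-Cq^k)$. This holds even if the parameters are chosen with full knowledge of the problem. In particular, no admissible change of the perturbation terms lets ASNM drop its matrix update and still guarantee an order above two. To our knowledge, both bounds are new.

Section 2 defines the class of methods. Section 3 presents an optimal method, which is analyzed in Sect. 4. The hard problem is constructed in Sect. 5, and the lower bound is proved in Sect. 6. Section 7 discusses the nonnegative orthant, and Sect. 8 concludes.

## 2 Reformulation of the wCP and Multi-step Iterations

Write $z=(\mu,x,s,y)$, $u=(x-s)/2$ and $v=(x+s)/2$. The reformulation used in [15] is
$$\mathrm H(z)=\begin{pmatrix}\mu\\F(x,s,y)\\ \psi(\mu,x,s)\end{pmatrix},\qquad \psi=2\big(v-g(\mu,u)\big),\qquad g(\mu,u)=\sqrt{u^2+w+\mu^2e}.$$
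The map $\mathrm H$ is continuously differentiable for $\mu>0$, and it vanishes exactly when $\mu=0$ and (1) holds [14]. Let $z^*$ be a zero of $\mathrm H$. The following are the hypotheses of [15, Theorem 4].

**Assumption 1** At every point, $F'_y$ has rank $n$, and $F'(x,s,y)(\Delta x,\Delta s,\Delta y)=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$.

**Assumption 2** $F'$ is locally Lipschitz continuous, $\mathrm H$ is strongly semismooth at $z^*$, and every element of Clarke's generalized Jacobian $\partial\mathrm H(z^*)$ is nonsingular.

Assumption 1 makes $\mathrm H'(z)$ nonsingular whenever $\mu>0$ [15, Corollary 1]. Put $h=(1,0,0,0)$.

**Definition 1** An *$m$-step iteration* from $z^k$, with $\mu_k>0$, sets $z^{k,0}=z^k$, solves
$$\mathrm H'(z^k)(z^{k,j}-z^{k,j-1})=-\mathrm H(z^{k,j-1})+\beta_{k,j}h,\qquad j=1,\dots,m,\tag{2}$$
with some *targets* $\beta_{k,j}\in(0,\mu_k]$, and returns $z^{k+1}=z^{k,m}$. An *$m$-step sequence* is a sequence generated in this way for all sufficiently large $k$.

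The smoothing parameter of $z^{k,j}$ is $\beta_{k,j}$. Full steps of the Qi–Sun–Zhou type correspond to $m=1$. The branch of ASNM that keeps its matrix corresponds to $m=2$ with two equal targets.

Throughout, $C$ denotes a positive constant that may change from line to line. We write $X\asymp Y$ if $X=O(Y)$ and $Y=O(X)$.

## 3 A Multi-step Smoothing Newton Method

Let $r(z)=\|\mathrm H(z)-\mu h\|$. For $m\ge3$ we use the following method.

**Algorithm 1**

**Step 0:** Choose $z^0$ with $0<\mu_0<1$. Set $\gamma=1$ and $k=0$.

**Step 1:** If $r(z^k)\le\mu_k^{3/2}$, go to Step 3.

**Step 2:** Solve $\mathrm H'(z^k)\Delta z=-\mathrm H(z^k)+\mu_kh$. Take the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $r(z^k+t\Delta z)\le(1-t/2)r(z^k)$. Set $z^{k+1}=z^k+t\Delta z$ and go to Step 4.

**Step 3:** Compute $z^{k+1}$ by (2) with
$$\beta_{k,j}=\max\big\{\mu_k^{1+j/2},\ \min\{\mu_k/2,\ \gamma\mu_k^{p_m}\}\big\}.\tag{3}$$
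If $r(z^{k+1})>\mu_{k+1}^{3/2}$, double $\gamma$.

**Step 4:** Increase $k$ by one and return to Step 1.

Two remarks are in order.

(I) Roughly the first two thirds of the steps in (3) reduce $\mu$, and the others recenter the iterate. Predictor and corrector steps are familiar from non-interior path following [2]; here they share one matrix. For $m=6$, the targets are eventually $\mu_k^{3/2},\mu_k^2,\mu_k^{5/2},\gamma\mu_k^3,\gamma\mu_k^3,\gamma\mu_k^3$.

(II) For $m\le2$, the order $p_m=2$ is attained locally by $\beta_{k,j}=\min\{\mu_k,\|\mathrm H(z^k)\|^2\}$. Indeed, Assumption 2 gives $\|z^{k,1}-z^*\|=O(\|z^k-z^*\|^2)$ as in [10], and each further step satisfies $\|z^{k,j}-z^*\|\le C(\|z^{k,j-1}-z^*\|+\beta_{k,j})$.

## 4 Local Convergence of Order $1+m/3$

Let Assumption 2 hold in this section. By Clarke's inverse function theorem [4], $\mathrm H$ is a bi-Lipschitz map from a neighborhood $U$ of $z^*$ onto a neighborhood of zero. For small $\mu>0$, the path $z(\mu)=\mathrm H^{-1}(\mu h)$ is continuously differentiable, and
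$$\mathrm H'(z(\mu))z'(\mu)=h,\qquad \|z(\mu)-z^*\|\asymp\mu,\qquad r(z)\asymp\|z-z(\mu)\|\quad(z\in U).$$
For $z\in U$ with $\mu>0$, the inverses $\mathrm H'(z)^{-1}$ are uniformly bounded. Strong semismoothness gives
$$\mathrm H'(z)(z-z^*)=\mathrm H(z)+O(\|z-z^*\|^2).\tag{4}$$

Although $\mathrm H'$ need not have a limit at $z^*$, it is Lipschitz continuous in scaled variables.

**Lemma 1** *Fix $R>0$. If $z=z^*+\mu\zeta$ and $\bar z=z^*+\bar\mu\bar\zeta$ have sufficiently small smoothing parameters $\mu,\bar\mu>0$ and $\|\zeta\|,\|\bar\zeta\|\le R$, then*
$$\|\mathrm H'(z)-\mathrm H'(\bar z)\|\le C(|\mu-\bar\mu|+\|\zeta-\bar\zeta\|).$$

*Proof* The estimate for $F'$ is immediate, so consider $g$. Let $u^2+w=\sum\lambda_ic_i$ be a spectral decomposition. For $u$ near $u^*$, the eigenvalues split into a group $I$ near zero and a group bounded away from zero. Define
$$E(u)=\sum_{i\in I}c_i,\qquad N(u)=\sum_{i\in I}\lambda_ic_i,\qquad g_1(\mu,u)=\sum_{i\notin I}\sqrt{\lambda_i+\mu^2}\,c_i.$$
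These maps are analytic near $(0,u^*)$, being Cauchy integrals of the resolvent $(te-u^2-w)^{-1}$ over fixed contours.

Since $N$ takes values in the pointed cone $\mathbf K$ and $N(u^*)=0$, we have $N'(u^*)=0$. Hence $N(u^*+\mu\xi)=\mu^2\tilde N(\mu,\xi)$, where $\tilde N$ is analytic with values in $\mathbf K$. For $\mu>0$ and $u=u^*+\mu\xi$,
$$g(\mu,u)=g_1(\mu,u)+\mu E(u)\circ\sqrt{\tilde N(\mu,\xi)+e}=g(0,u^*)+\mu\tilde g(\mu,\xi),$$
where $\tilde g$ is smooth up to and including $\mu=0$. Thus $g'_u=\tilde g'_\xi$ and $g'_\mu=\tilde g+\mu\tilde g'_\mu-\tilde g'_\xi\xi$ are Lipschitz in $(\mu,\xi)$ for bounded $\xi$ and small $\mu$. □

**Lemma 2** *Let $\bar z,z\in U$ and $0<\mu,\beta\le\bar\mu$, with $\bar\mu$ sufficiently small. Suppose that $\bar\eta=r(\bar z)/\bar\mu\le1$ and $\eta=r(z)/\mu\le1$. Then $z^+=z+\mathrm H'(\bar z)^{-1}(\beta h-\mathrm H(z))$ lies in $U$, and*
$$r(z^+)\le C\big[(\bar\mu+\bar\eta+\eta)\,r(z)+(\bar\mu+\bar\eta^2)\,|\mu-\beta|\big].$$

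*Proof* We have $\|z^+-z^*\|=O(\bar\mu)$, so $z^+\in U$. Put $\zeta(t)=(z(t)-z^*)/t$. By (4), $\mathrm H'(z(t))\zeta(t)=h+O(t)$. Hence $z'(t)=\zeta(t)+O(t)$ and $\zeta'(t)=(z'(t)-\zeta(t))/t=O(1)$. For $0<t\le\bar\mu$, both $\zeta(t)$ and $z'(t)$ therefore equal $\zeta(\bar\mu)+O(\bar\mu)$.

Let $J=\mathrm H'(\bar z)$. By Lemma 1, $\mathrm H'-J=O(\bar\eta)$ on the segment from $\bar z$ to $z(\bar\mu)$. Together with (4), this gives
$$\bar\mu J\zeta(\bar\mu)=J(z(\bar\mu)-\bar z)+J(\bar z-z^*)=\bar\mu h+O(\bar\mu\bar\eta^2+\bar\mu^2).$$
So $Jz'(t)-h=O(\bar\mu+\bar\eta^2)$ for $0<t\le\bar\mu$. Lemma 1 also gives $\mathrm H'-J=O(\bar\mu+\bar\eta+\eta)$ on the segment from $z$ to $z(\mu)$. The result follows from the identity
$$J(z^+-z(\beta))=\big[J(z-z(\mu))-\mathrm H(z)+\mathrm H(z(\mu))\big]+\int_\beta^\mu(Jz'(t)-h)\,dt.\qquad\square$$

**Theorem 1** *Let Assumption 2 hold and $m\ge3$. If $z^0$ is sufficiently close to $z^*$, then Algorithm 1 executes Step 2 only finitely often. It generates an $m$-step sequence that converges to $z^*$, and for all large $k$,*
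$$\|z^{k+1}-z^*\|=O\big(\|z^k-z^*\|^{1+m/3}\big).$$

*Proof* During consecutive executions of Step 2, $\mu$ is fixed, $r$ decreases and $\|\Delta z\|=O(r)$. If they begin near $z^*$, the iterates and trial points stay in a small compact ball about $z(\mu)$ in the slice of $U$ with this $\mu$. There $\mathrm H'$ is Lipschitz, so the step sizes are bounded below. Hence Step 3 is reached after finitely many iterations.

Consider Step 3, and put $\beta_{k,0}=\mu_k$. By (3), $\beta_{k,j}\ge\mu_k^{1+j/2}$ and $|\beta_{k,j}-\beta_{k,j+1}|\le\mu_k^{1+j/2}$. We claim that
$$r(z^{k,j})\le C_j\mu_k^{(j+3)/2},\qquad j=0,\dots,m,\tag{5}$$
with constants $C_j\ge1$ independent of $k$ and $\gamma$. This holds for $j=0$ by Step 1. If it holds for $j$, then Lemma 2 applies with $\bar\eta\le\mu_k^{1/2}$ and $\eta\le C_j\mu_k^{1/2}$, and gives it for $j+1$.

Put $\gamma_0=C_m^{2/3}$ and let $\mu_0\le1/(4\gamma_0)$. As long as $\gamma\le2\gamma_0$, we have $\mu_{k+1}=\gamma\mu_k^{p_m}\le\mu_k/2$. Then (5) yields
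$$r(z^{k+1})\le(\gamma_0/\gamma)^{3/2}\mu_{k+1}^{3/2}.$$
Thus $z^{k+1}$ stays near $z^*$, and $\gamma$ is doubled only when $\gamma<\gamma_0$. After finitely many iterations, $\gamma$ is constant and only Step 3 is used. From then on $\|z^k-z^*\|\asymp\mu_k$, and the assertion follows. □

## 5 Construction of a Hard Problem

A lower bound must rule out cancellations arranged by the choice of targets. For this purpose we introduce one unknown for each tree in a finite family. This device is borrowed from the proof that the elementary differentials of Runge–Kutta theory are independent [3]. The leaves of our trees are switched on at different distances from the solution.

Fix $m\ge1$ and $q>p_m$. Choose $\tau\in(0,1/(20m)]$ and a positive integer $T$ such that
$$2(p_m+3m\tau)^T<q^T.\tag{6}$$
Set
$$\sigma=\frac{\tau}{4(m+1)^T},\qquad S=\Big\lceil\frac{m+3}{2\sigma}\Big\rceil,\qquad M=2+\Big\lceil\frac{(S+1)\log(m+2)}{\sigma}\Big\rceil .$$
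Let $\chi_1,\dots,\chi_M$ be smooth, nonnegative, $M$-periodic functions with sum one, where $\chi_i$ vanishes outside $I_i=(i-1,i+1)+M\mathbf Z$. For $0<\nu<1$, put
$$\ell(\nu)=\sigma^{-1}\log\log(1/\nu),\qquad \varphi_i(\nu)=\nu^2\chi_i(\ell(\nu)),$$
and let $\varphi_i(0)=0$.

*Trees* and their sizes are defined recursively:

- each $i\in\{1,\dots,M\}$ is a tree of size $3$, called a leaf;
- if $a$ is a tree, then $[a]$ is a tree of size $|a|+1$;
- if $a,b$ are trees, then $[a,b]$ is a tree of size $|a|+|b|$.

Let $\mathcal T$ be the finite set of trees of size at most $S$. Put $n=|\mathcal T|+1$ and write $y=(y_0,(y_c)_{c\in\mathcal T})$. Let $\Lambda$ consist of the zero linear form and the forms $y_a\pm y_b$ with $[a,b]\in\mathcal T$. We take
$$\mathbf K=\mathbf R_+\times\prod_{\lambda\in\Lambda}\mathbf L^{n+2},\qquad w=0,$$
where $\mathbf L^{n+2}$ is the second-order cone in $\mathbf R^{n+2}$.

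Let $Ay\in\mathbf V$ have scalar component $0$ and blocks $(0,y,\lambda(y))$. For $v\in\mathbf V$, denote the scalar component by $v_\bullet$. Denote the leading entries of the blocks indexed by $0$ and $y_a\pm y_b$ by $v_0$ and $v_{a\pm b}$. With $\rho=(v_\bullet^2+\|y\|^2)^{1/2}$, define $\Theta(v,y)\in\mathbf R^n$ by
$$\Theta_0=v_0,\qquad\Theta_i=\varphi_i(\rho),\qquad\Theta_{[a]}=\rho\,y_a,\qquad\Theta_{[a,b]}=v_{a+b}-v_{a-b}.$$
We multiply $\Theta_i$ and $\Theta_{[a]}$ by a smooth cutoff function of $\rho$ that equals one near zero and vanishes for $\rho\ge1/3$. The hard problem is given by
$$F(x,s,y)=\begin{pmatrix}u-Ay\\ y-\kappa\Theta(v,y)\end{pmatrix},\tag{7}$$
where $\kappa>0$ is a sufficiently small constant.

**Lemma 3** *Problem (7) satisfies Assumptions 1 and 2 with $z^*=0$, and $\|z\|\le C\|\mathrm H(z)\|$ for all $z$.*

*Proof* The nonlinear components of $\Theta$ have gradients $O(\rho)$ and bounded second derivatives for $\rho>0$. Hence $\Theta'$ is bounded and Lipschitz continuous. For small $\kappa$, the matrix $I-\kappa\Theta'_y$ is invertible, and every vector in the kernel of $F'$ satisfies $\|\Delta y\|\le C\kappa\|\Delta v\|$ and $\|\Delta u\|\le\frac12\|\Delta v\|$. Since $\langle\Delta x,\Delta s\rangle=\|\Delta v\|^2-\|\Delta u\|^2$, Assumption 1 holds.

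For $w=0$, the function $\psi$ is strongly semismooth at points with $\mu=0$ [12, Proposition 3.4]. Moreover, $g(\mu,\cdot)$ is nonexpansive. To see this, apply the identity
$$\|f(u)-f(u')\|^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j')\big)^2\langle c_i,c_j'\rangle$$
for spectral decompositions to $f(t)=\sqrt{t^2+\mu^2}$ and to $f(t)=t$, noting that $\langle c_i,c_j'\rangle\ge0$. A kernel vector of any $V\in\partial\mathrm H(0)$ therefore has $\Delta\mu=0$ and $\|\Delta v\|\le\|\Delta u\|\le\frac12\|\Delta v\|$, so it is zero. This proves Assumption 2.

The same estimates for function values give $\|v\|\le\|u\|+C\|\mathrm H(z)\|$, $\|u\|\le\frac12\|v\|+C\|\mathrm H(z)\|$ and $\|y\|\le C(\|v\|+\|\mathrm H(z)\|)$. These imply the last assertion. □

Now fix an $m$-step sequence for (7) that converges to zero. Put $\xi=(\mu,y)$ and $\nu=\|\xi\|$. Within iteration $k$, let $\xi^j$, $y^j$ and $\nu_j$ be the values at $z^{k,j}$, and set
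$$\Delta_j=\langle\xi^0,\xi^j-\xi^{j+1}\rangle/\nu_0.$$
For a number $\omega\in(0,1]$, used only in the analysis, define the weighted values $c_j=\omega^{|c|}y_c^j$ for $c\in\mathcal T$.

**Lemma 4** *For all large $k$ and $0\le j<m$,*
$$C^{-1}\nu_0\nu_j\le\nu_{j+1}\le\tfrac32\nu_0,\qquad|\nu_j-\Delta_j|\le\nu_{j+1}/\kappa,\tag{8}$$
$$y_i^{j+1}=\kappa\big(\varphi_i(\nu_j)-\varphi_i'(\nu_0)\Delta_j\big),\qquad \sum_{i=1}^My_i^{j+1}=\kappa(\nu_j^2-2\nu_0\Delta_j).\tag{9}$$
*If $c=[a]$, then*
$$c_{j+1}=\kappa\omega\big((\nu_j-\nu_0)a_j+\nu_0a_{j+1}-a_0\Delta_j\big).\tag{10}$$
*If $c=[a,b]$, there are coefficients $\vartheta_1,\dots,\vartheta_4\in[C^{-1},C]$, depending on $c$, $k$ and $j$, such that*
$$c_{j+1}=\vartheta_1\frac{a_jb_j}{\nu_j}+\vartheta_2\frac{b_0}{\nu_0}(a_{j+1}-a_j)+\vartheta_3\frac{a_0}{\nu_0}(b_{j+1}-b_j)+\vartheta_4\frac{a_0b_0}{\nu_0^2}\Delta_j.\tag{11}$$
*For $j=0$, this reduces to*
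$$c_1=\vartheta_2\frac{b_0}{\nu_0}a_1+\vartheta_3\frac{a_0}{\nu_0}b_1-\vartheta_4\frac{a_0b_0}{\nu_0^2}(\nu_0-\Delta_0).\tag{12}$$

*Proof* Every step of (2) enforces the linear equation $u=Ay$. The scalar component of $g(\mu,Ay)$ is $\mu$, and its block $\lambda$ is $\sqrt{\nu^2+\lambda(y)^2}$ times the identity. So after two iterations, all iterates also satisfy $v_\bullet=\mu$ and $\rho=\nu$. The other entries of $v$ enter $\Theta$ linearly. Eliminating them from (2) gives
$$y^{j+1}=\kappa\big(G(\xi^j)+G'(\xi^0)(\xi^{j+1}-\xi^j)\big),\tag{13}$$
where, apart from the cutoff,
$$G_0=\nu,\qquad G_i=\varphi_i(\nu),\qquad G_{[a]}=\nu y_a,\qquad G_{[a,b]}=P(y_a,y_b,\nu),$$
$$P(X,Y,\nu)=N_+-N_-,\qquad N_\pm=\sqrt{\nu^2+(X\pm Y)^2}.$$

The map $G$ vanishes at zero and has a global Lipschitz constant $K$ independent of $\kappa$. Take $\kappa K\le1/9$. Since $\beta_{k,j+1}\le\mu_k\le\nu_0$, (13) gives $\nu_{j+1}\le\nu_0+(2\nu_j+\nu_{j+1})/9$. By induction, $\nu_{j+1}\le\frac32\nu_0$. In particular, the cutoff equals one near all iterates for large $k$.

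Equations (9) and (10) are now components of (13). The component $y_0^{j+1}=\kappa(\nu_j-\Delta_j)$ gives the last inequality in (8). Consequently,
$$\Big|\sum_{i=1}^M y_i^{j+1}\Big|\ge\frac\kappa2\nu_0\nu_j-2\nu_0\nu_{j+1}.\tag{14}$$
The left side is at most $M\nu_{j+1}$, which proves the first inequality in (8).

Finally, $P=4XY/(N_++N_-)$ and $P'_\nu=-\nu P/(N_+N_-)$. The mean value theorem gives $P'_X=2(Y/\nu)(1+t^2)^{-3/2}$ for some $t$ between $(X-Y)/\nu$ and $(X+Y)/\nu$, and symmetrically for $P'_Y$. As $\|y\|\le\nu$, these formulas give (11). Euler's identity $P=XP'_X+YP'_Y+\nu P'_\nu$ gives (12). □

Call the leaf $i$ *active* in iteration $k$ if $\ell(\nu_j)\in I_i$ for some $0\le j\le m$. By (9), an inactive leaf has $y_i^j=0$ for all $j\ge1$. The next lemma shows that trees with an active leaf are small when the iteration begins.

**Lemma 5** *For all large $k$, the following hold.*

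*(i) If two values of $\ell(\nu)$ occurring in iterations $k-S,\dots,k$ lie in the same $I_i$, they differ by less than $2$.*

*(ii) If $c\in\mathcal T$ contains a leaf active in iteration $k$, then $|y_c^0|\le C\nu_0^{2-4\sigma}$.*

*Proof* By (8), $C^{-1}\nu_0^{m+1}\le\nu_j\le\frac32\nu_0$ in every late iteration. The values of $\log(1/\nu)$ in iterations $k-S,\dots,k$ thus have ratios at most $(m+2)^{S+1}$. The corresponding values of $\ell$ differ by at most $M-2$, which proves (i).

Let $i$ be active in iteration $k$. By (i), every $\nu$ in these iterations with $\ell(\nu)\in I_i$ satisfies
$$\nu\le(\tfrac32\nu_0)^{\exp(-2\sigma)}\le C\nu_0^{1-2\sigma},$$
where $\nu_0$ refers to iteration $k$. In any iteration, $|\Delta_j|$ is at most three times the initial value of $\nu$, and $\varphi_i'(\nu)=O(\nu)$. Hence (9) shows that all values of $y_i$ computed in these iterations are $O(\nu_0^{2-4\sigma})$.

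Let $Y_k(c)=\max_{0\le j\le m}|y_c^j|$ in iteration $k$. If $a$ is a child of $c$, then (10) and (11) with $\omega=1$ give $|y_c^j|\le CY_k(a)$ for $j\ge1$. Therefore $Y_k(c)\le C\max\{Y_k(a),Y_{k-1}(a)\}$. Apply this along the path from the root of $c$ to the leaf $i$. The path has fewer than $S$ edges, so (ii) follows. □

## 6 The Lower Bound

We compare quantities through their exponents. Let $k\to\infty$ in an infinite index set. For a quantity $X$ attached to iteration $k$, put
$$\operatorname{val}X=\lim\frac{\log|X|}{\log\nu_0},$$
allowing the value $+\infty$, as when $X=0$. Only finitely many quantities occur below, so after passing to a subset we may assume that all these limits exist. Exponents add under multiplication. We repeatedly use the following rule: *if all terms but one in an identity have exponent greater than $B$, then so does the remaining term.*

Let $\omega$ depend on $k$, with $\varepsilon=\operatorname{val}\omega\in[4\sigma,\tau]$. Define
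$$\pi_j=\operatorname{val}\nu_j,\qquad t_j=\operatorname{val}\Delta_j,\qquad d_j=\min_{c\in\mathcal T}\operatorname{val}c_j,\qquad\alpha=d_0-1.$$
Here $\pi_j$ measures progress, and $\alpha$ measures how well centered the first point is. By (8) and $\|y^j\|\le\nu_j$,
$$\pi_0=1\le\pi_j\le m+1,\qquad d_j\ge\pi_j.$$
Also $\operatorname{val}c_j\ge\varepsilon|c|$. So a tree attaining a value $d_j\le m+3$ has size at most $S/2$. If $a$ and $b$ are such trees, possibly for different $j$, then $[a]$ and $[a,b]$ belong to $\mathcal T$.

**Lemma 6** *Let $0\le j<m$.*

*(i) If $\pi_{j+1}>\pi_j$, then $d_{j+1}\le\pi_j+1+3\varepsilon$. If also $\alpha\ge\frac12$ and $d_j\le m+3$, then $d_{j+1}\le d_j+\frac12+3\varepsilon$.*

*(ii) If $\alpha\le1+\varepsilon$, then $d_1\le\max\{1+2\alpha,\,2+3\varepsilon\}$, and $d_{j+1}\le d_j+\alpha$ for $j\ge1$.*

*(iii) If $\alpha>1+\varepsilon$, $\pi_j>1+\varepsilon$ and $d_j\le m+3$, then $d_{j+1}\le d_j+1+\varepsilon$.*

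*Proof* In (10)–(12), every weighted value with index $j+1$ has a bounded coefficient. The terms containing these values therefore have exponent at least $d_{j+1}$.

(i) We have $\nu_{j+1}=o(\nu_j)$. So (8) gives $t_j=\pi_j$, and (14) gives the first bound. This implies the second bound if $d_j\ge\pi_j+\frac12$.

Otherwise, let $b$ attain $d_j$ and apply (11) to $[b,b]$. The term with $b_j^2/\nu_j$ has exponent $2d_j-\pi_j$, which is smaller than both $\alpha+d_j$ and $2\alpha+t_j$. Hence $d_{j+1}\le2d_j-\pi_j<d_j+\frac12$.

(ii) Let $a$ be a tree of least size attaining $d_0\le2+\varepsilon$. If $a$ had an active leaf for infinitely many $k$, Lemma 5 would give
$$d_0\ge2-4\sigma+3\varepsilon\ge2+2\varepsilon.$$
So for large $k$, all leaves of $a$ vanish at the indices $j\ge1$. By minimality, there is a finite $\alpha'>\alpha$ with $\operatorname{val}c_0\ge1+\alpha'$ for every proper subtree $c$ of $a$.

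Let $d'_j$ be the least exponent of $c_j$ over all subtrees $c$ of $a$, including $a$. Along with the stated bounds, we prove by induction that
$$d_j'>d_j,\qquad j=1,\dots,m.\tag{15}$$

*First step.* Put $t'=\operatorname{val}(\nu_0-\Delta_0)$ and
$$B=\min\{2\alpha+t',\ \varepsilon+1+\alpha+t_0\}.$$
Since $\min\{t',t_0\}=1$, we have $B\le3+2\varepsilon$. Apply (10) and (12) to the subtrees of $a$, starting from the leaves. Because $\alpha'>\alpha$, this gives $d_1'>B$.

Suppose that $d_1>B$. Then (12) for $[a,a]$ gives $2\alpha+t'>B$, and (10) for $[a]$ gives $\varepsilon+1+\alpha+t_0>B$. This is impossible, so $d_1\le B<d_1'$.

If $t'=1$, then $d_1\le1+2\alpha$. If $t'>1$, then $\Delta_0/\nu_0\to1$, and the sum in (9) gives $d_1\le2+3\varepsilon$.

*Later steps.* Suppose the claims hold up to the index $j$, where $1\le j<m$. Then $d_j\le3+2\varepsilon+(j-1)(1+\varepsilon)\le m+3$. Let $b$ attain $d_j$, and put
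$$B=\min\{2\alpha+t_j,\ \alpha+d_j,\ 2d_j-\pi_j\}<\infty.$$
For a subtree of $a$, each term of (10) or (11) without the index $j+1$ has exponent at least one of
$$2d_j'-\pi_j,\quad \alpha'+d_j',\quad 2\alpha'+t_j,\quad \varepsilon+1+d_j',\quad \varepsilon+1+\alpha'+t_j.$$
All five exceed $B$, by (15), $\alpha'>\alpha$ and $\alpha\le1+\varepsilon$. Proceeding from the leaves, we obtain $d'_{j+1}>B$.

Suppose that $d_{j+1}>B$, and apply (11) to $[a,a]$, $[a,b]$ and $[b,b]$ in this order. All terms with the index $j+1$ have exponent greater than $B$. By (15), so do all terms containing $a_j$.

- For $[a,a]$, only the term with $\Delta_j$ remains, so $2\alpha+t_j>B$. The last term of (11) then has exponent greater than $B$ for every tree.
- For $[a,b]$, only the term with $a_0b_j/\nu_0$ remains, so $\alpha+d_j>B$.
- For $[b,b]$, only the term with $b_j^2/\nu_j$ now remains, so $2d_j-\pi_j>B$.

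This contradicts the definition of $B$. Hence $d_{j+1}\le B\le d_j+\alpha$ and $d_{j+1}<d_{j+1}'$, which completes the induction.

(iii) Since $\pi_j>1+4\sigma>\exp(2\sigma)$, we have $\ell(\nu_j)-\ell(\nu_0)>2$ for large $k$. Choose $i$ with $\chi_i(\ell(\nu_0))\ge\frac12$. Then $\varphi_i(\nu_j)=0$ by Lemma 5(i), while $\varphi_i'(\nu_0)\ge(1-o(1))\nu_0$. So (9) gives $d_{j+1}\le3\varepsilon+1+t_j$.

Let $b$ attain $d_j$ and apply (10) to $[b]$. The last term has exponent at least $\varepsilon+d_0+t_j\ge d_{j+1}$. The first term on the right has exponent exactly $\varepsilon+1+d_j$. Hence $d_{j+1}\le\varepsilon+1+d_j$. □

A single iteration can have order above $p_m$ if it starts well centered and ends badly centered. We account for this with the potential
$$\Phi(t)=\begin{cases}1+t,&0\le t\le\frac12,\\ \frac32\,(2\min\{t,1\})^{1/3},&\frac12\le t\le\infty.\end{cases}$$
It is concave and nondecreasing, and $1\le\Phi<1.9$.

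**Lemma 7** *With $\alpha^+=d_m/\pi_m-1$, we have*
$$\pi_m\Phi(\alpha^+)\le(p_m+3m\varepsilon)\,\Phi(\alpha).\tag{16}$$

*Proof* If $\alpha\le\frac12$, then $\Phi(t)\le1+t$ and Lemma 6(ii) give
$$\pi_m\Phi(\alpha^+)\le d_m\le2+(m-1)\alpha+3\varepsilon\le p_m(1+\alpha)+3\varepsilon.$$
The last inequality is affine in $\alpha$ and holds at $0$ and at $\frac12$. If $\pi_m\le1+\varepsilon$, the left side of (16) is below $2$. So we may assume that $\alpha>\frac12$ and $\pi_m>1+\varepsilon$.

Call step $j$ a *predictor* if $\pi_j>\pi_{j-1}$, and put $D_j=(j+3)/2+3j\varepsilon$. We show by induction that $\pi_j\le D_j$ for all $j$, and that $d_j\le D_j$ for predictors. Clearly $\pi_0\le D_0$, and a step that is not a predictor has $\pi_j\le\pi_{j-1}$. For a predictor $j$, we have $\pi_j\le d_j$, and Lemma 6(i) gives:

- $d_1\le2+3\varepsilon=D_1$ if $j=1$;
- $d_j\le D_{j-1}+\frac12+3\varepsilon=D_j$ if step $j-1$ is a predictor;
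- $d_j\le\pi_{j-2}+1+3\varepsilon\le D_j$ in the remaining case.

Let $l$ be the last predictor, and put $\bar\alpha=\min\{\alpha,1\}$. For $j\ge l$ we have $\pi_j\ge\pi_m>1+\varepsilon$. Lemma 6(ii) or (iii) then gives, inductively,
$$d_j\le d_l+(j-l)(\bar\alpha+\varepsilon)\le m+3,\qquad l\le j\le m.$$
Since $d_l\ge\pi_m$ and $1/\bar\alpha\le2$,
$$\pi_m\Big(2+\frac{\alpha^+}{\bar\alpha}\Big)=2\pi_m+\frac{d_m-\pi_m}{\bar\alpha}\le2d_l+(m-l)(1+2\varepsilon)\le m+3+6m\varepsilon.$$
The left derivative of $\Phi$ at $\bar\alpha$ is $\Phi(\alpha)/(3\bar\alpha)$. Concavity therefore gives $\Phi(\alpha^+)\le\frac13\Phi(\alpha)(2+\alpha^+/\bar\alpha)$, and (16) follows. □

**Theorem 2** *Let $m\ge1$ and $q>\max\{2,1+m/3\}$. There is a wCP over a finite product of second-order cones and a half-line, with $w=0$, that has a unique solution $z^*$, satisfies Assumptions 1 and 2, and has the following property. For every $m$-step sequence converging to $z^*$, there is a constant $C$ such that*
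$$\|z^k-z^*\|\ge\exp(-Cq^k)\quad\text{for all large }k.\tag{17}$$

*Proof* Take problem (7), and let $L_k=\log(1/\nu_0)$ in iteration $k$. Suppose that $L_{k+T}>q^TL_k$ for infinitely many $k$. Pass to a subsequence along which all exponents exist in each of the iterations $k,\dots,k+T-1$. Use the same weight $\omega=\exp(-\tau L_k)$ in all $T$ of them.

In iteration $k+i$, we have $\pi_m=\lim L_{k+i+1}/L_{k+i}\in[1,m+1]$. The exponent of $\omega$ in that iteration is thus $\tau\lim L_k/L_{k+i}\in[4\sigma,\tau]$, so Lemma 7 applies. Because the weight is unchanged, the number $\alpha^+$ of one iteration is the number $\alpha$ of the next. Multiplying the $T$ inequalities (16) and using (6), we obtain
$$\lim L_{k+T}/L_k\le2(p_m+3m\tau)^T<q^T,$$
a contradiction.

Hence $L_{k+T}\le q^TL_k$ for all large $k$, and so $L_k=O(q^k)$. Since $\|z^k\|\ge\exp(-L_k)$, (17) follows. □

Inequality (17) bounds the R-order, and hence the Q-order [8], by $q$. Combining it with Theorem 1 and Remark (II) gives the exact answer.

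**Corollary 1** *Among methods that generate $m$-step sequences, the largest local Q-order or R-order that can be guaranteed under Assumptions 1 and 2 is $\max\{2,1+m/3\}$. An order above two can be guaranteed if and only if $m\ge4$, and cubic convergence if and only if $m\ge6$.*

## 7 Discussions on the Nonnegative Orthant

The second-order cones in (7) serve to handle iterates whose error is much larger than $\mu$. Path-following methods exclude such iterates, and for them the orthant suffices.

**Corollary 2** *Theorem 2 holds with $\mathbf K$ a nonnegative orthant if it is restricted to sequences with $\|\mathrm H(z^{k,j})\|=O(\beta_{k,j})$ for $j=1,\dots,m$.*

*Proof* Replace each second-order cone by $\mathbf R_+$, with $(Ay)_\lambda=\lambda(y)$. Set $\Theta_i=\varphi_i(|v_\bullet|)$ and $\Theta_{[a]}=v_\bullet y_a$, with the same cutoff. Lemma 3 is unchanged, and it gives $\|y\|=O(\mu)$ at all late iterates.

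Now (13) holds with $\nu=\mu$, and we put $\Delta_j=\nu_j-\nu_{j+1}$. The upper bounds in (8) are immediate. In the remaining arguments, replacing $\|y\|\le\nu$ by $\|y\|=O(\nu)$ changes only constants. □

By (5), Algorithm 1 obeys this restriction, so Corollary 2 is sharp for $m\ge3$.

We next show that ASNM itself uses its matrix update at every late iteration on a very small linear problem. Let $\hat z^k$ be its first Newton point. ASNM keeps its matrix only if the derivatives $\psi'$ at $z^k$ and $\hat z^k$ differ by at most a fixed constant $L$ times the distance between their arguments. Consider the problem in $\mathbf R^2_+$, without a variable $y$, given by
$$s_1=x_1-x_2+1,\qquad s_2=x_2,\qquad w=(0,1).\tag{18}$$
Its solution is $x^*=s^*=(0,1)$. Its matrix is positive definite, and $g$ is strongly semismooth and nonexpansive in $u$. So Assumptions 1 and 2 hold.

**Proposition 1** *For every $L$, every infinite run of ASNM that converges to the solution of (18) fails the Lipschitz test at all sufficiently large $k$.*

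*Proof* By [15, Theorems 2 and 4 and their proofs], ASNM eventually takes unit steps, converges cubically, and has $\mu_{k+1}=\hat\mu_k\asymp\|z^k-z^*\|^3$. Hence $\|z^k-z^*\|\asymp\mu_k$ and $\hat\mu_k=O(\mu_k^3)$. The linear equations in (18) hold at $z^k$ and $\hat z^k$, so the Newton equation for $\psi_2$ gives
$$\hat x_1^k-\hat s_1^k=\hat x_2^k-1=\frac{1+\mu_k\hat\mu_k}{\sqrt{1+\mu_k^2}}-1=-\tfrac12\mu_k^2+O(\mu_k^4).$$
Thus $\partial\psi_1/\partial\mu=-4\mu/\sqrt{(x_1-s_1)^2+4\mu^2}$ is bounded away from zero at $z^k$ but tends to zero at $\hat z^k$. Since $\|z^k-\hat z^k\|\to0$, the test fails for large $k$. □

## 8 Conclusions

Under the assumptions of the cubic convergence theorem of [15], the iteration (2) with targets in $(0,\mu_k]$ has optimal guaranteed order $\max\{2,1+m/3\}$. Within this scheme, the matrix update of ASNM can be replaced by four additional solves with the original factorization, and by no fewer.

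The lower bound concerns full steps of the form (2). It does not cover methods that extrapolate, combine several directions, or modify $\mathrm H$ after identifying the degenerate part of the solution. The hard problem has very large dimension, and its map $F$ has a Lipschitz derivative but is not twice differentiable at the solution. We leave open whether the same order is optimal for affine $F$, and for the orthant without the restriction in Corollary 2.

## References

1. Alphonse, A., Dvurechensky, P., Sirotenko, C.: Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates. arXiv:2602.08069 (2026)
2. Burke, J., Xu, S.: A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem. Math. Program. **87**, 113–130 (2000)
3. Butcher, J.C.: Numerical Methods for Ordinary Differential Equations, 2nd edn. Wiley, Chichester (2008)
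4. Clarke, F.H.: On the inverse function theorem. Pac. J. Math. **64**, 97–102 (1976)
5. Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Oxford University Press, New York (1994)
6. Gonzaga, C.C., Bonnans, J.F.: Fast convergence of the simplified largest step path following algorithm. Math. Program. **76**, 95–115 (1997)
7. Monteiro, R.D.C., Wright, S.J.: Local convergence of interior-point algorithms for degenerate monotone LCP. Comput. Optim. Appl. **3**, 131–155 (1994)
8. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
9. Potra, F.A.: Weighted complementarity problems—a new paradigm for computing equilibria. SIAM J. Optim. **22**, 1634–1654 (2012)
10. Qi, L., Sun, D., Zhou, G.: A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities. Math. Program. **87**, 1–35 (2000)
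11. Shamanskii, V.E.: A modification of Newton's method. Ukr. Math. J. **19**, 118–122 (1967)
12. Sun, D., Sun, J.: Löwner's operator and spectral functions in Euclidean Jordan algebras. Math. Oper. Res. **33**, 421–445 (2008)
13. Stoer, J., Wechs, M., Mizuno, S.: High order infeasible-interior-point methods for solving sufficient linear complementarity problems. Math. Oper. Res. **23**, 832–862 (1998)
14. Tang, J., Zhang, H.: A nonmonotone smoothing Newton algorithm for weighted complementarity problem. J. Optim. Theory Appl. **189**, 679–715 (2021)
15. Tang, J., Zhou, J., Zhang, H.: An accelerated smoothing Newton method with cubic convergence for weighted complementarity problems. J. Optim. Theory Appl. (2023). https://doi.org/10.1007/s10957-022-02152-6
16. Wright, S., Zhang, Y.: A superquadratic infeasible-interior-point method for linear complementarity problems. Math. Program. **73**, 269–289 (1996)
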